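\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{microtype}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\fR}{f_{\mathrm{R}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Douglas-Rachford type algorithms from a random start for finely sampled 3-D and centrosymmetric Fourier phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
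\maketitle

\begin{abstract}
Fourier phase retrieval is solved in practice by Douglas-Rachford type algorithms, whose known convergence guarantees for this problem are local.
We prove convergence from a random start in two settings, without masks or a reference signal.
In both, the data are noiseless, the signal is generic and supported on a known cube, and its Fourier transform has at least one zero. The algorithm runs on a sufficiently fine frequency grid, whose magnitudes can be computed from twice over-sampled data.

For complex signals in dimension at least three, we show that the convex relaxation of the magnitude constraints, imposed at all frequencies, equals the convex hull of the solutions. We deduce that the difference map with suitably small parameters recovers the signal from almost every initial guess.
For real centrosymmetric signals in dimension at least two, we analyze relaxed-reflect-reflect (RRR) and hybrid input-output with a step size slightly below one. Started from a small random guess plus prescribed uniform noise, they find the exact solution in finitely many iterations with probability arbitrarily close to one.
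In contrast, alternating projections and gradient descent on the amplitude loss fail on open sets of signals and initial guesses, however fine the grid.
The thresholds on the grid and the parameters depend on the signal and the initial guess, and we do not bound them in terms of the signal size.
\end{abstract}

\section{Introduction}

Phase retrieval is the problem of recovering a signal $x_0$ from the entry-wise magnitudes
\begin{equation}\label{eq:pr}
|Ax_0|=b.
\end{equation}
In diffraction imaging, the signal has a known support and $A$ is an over-sampled DFT matrix. Solving~\eqref{eq:pr} amounts to intersecting the column space of $A$ with the non-convex set $\B=\{y:\ |y|=b\}$.

Much is known when $A$ is random. For Gaussian matrices, gradient descent~\cite{CCFM} and message passing~\cite{CSX} succeed from a random start. Convex programs succeed for Gaussian matrices~\cite{BR,GSt} and for randomly masked Fourier matrices~\cite{CLS,HL}. These proofs use the randomness of $A$ and do not apply to the DFT itself. There, gradient methods tend to stall, and practitioners use relatives of Douglas-Rachford splitting: hybrid input-output (HIO)~\cite{Fienup}, the difference map~\cite{Elser03}, and relaxed-reflect-reflect (RRR)~\cite{Elser17}; see~\cite{ELB}.

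The theory of these algorithms for phase retrieval concerns fixed points and their neighborhoods, often in the presence of masks~\cite{CF,LZ,FZ}. The recent analysis of the small-step limit of RRR in~\cite{Lal} is local as well. Global results are available for simple geometries, such as a line and a sphere~\cite{Benoist}.
Levin and Bendory~\cite{LB} showed that for real data RRR is gradient descent on a discontinuous objective, and used this to prove local convergence. They left its global behavior open, as well as the reason it succeeds on Fourier problems where ordinary gradient methods fail. To our knowledge, no algorithm of this family has been shown to converge from a random start for multidimensional Fourier phase retrieval without masks or a reference signal.

We prove two such results. Both assume noiseless data, a generic signal on a cube whose Fourier transform has a zero, and a frequency grid that is fine enough for the given signal and initial guess. Theorem~\ref{thm:complex} treats complex signals in dimension $d\geq3$ and the difference map with small parameters. Theorem~\ref{thm:real} treats real centrosymmetric signals in dimension $d\geq2$, which is a Fourier instance of the real setting of~\cite{LB}. It applies to RRR and HIO themselves, with a step size slightly below one and a specific random initialization. In both settings, Proposition~\ref{prop:traps} gives open sets of signals on which gradient descent on the amplitude loss gets trapped.

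The common source of the two results is geometric. In these dimensions the Fourier transform vanishes along curves or higher-dimensional sets, and its zeros force the convex relaxation $|Ax|\leq b$, imposed at all frequencies, to equal the convex hull of the solutions (Theorem~\ref{thm:hull}). Douglas-Rachford type algorithms accumulate past constraint violations, and in the regimes we study this makes them follow the relaxation, although they only project onto the non-convex set $\B$.

Sections~\ref{sec:problem} and~\ref{sec:alg} introduce the problem and the algorithms. Section~\ref{sec:hull} describes the relaxation, and Section~\ref{sec:analysis} states the convergence results.

\section{The Fourier phase retrieval problem}\label{sec:problem}

A signal $x$ is an array indexed by a cube in $\ZZ^d$. Its Fourier transform is
\begin{equation*}
\hat x(\theta)=\sum_k x[k]e^{ik\cdot\theta},\qquad \theta\in\TT^d=(\RR/2\pi\ZZ)^d .
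\end{equation*}
We write $f=\hat x_0$ and consider two models.
\begin{itemize}
\item In the \emph{complex model}, $d\geq3$, $N\geq2$, and $x$ is a complex array on $\{0,\ldots,N-1\}^d$. Reflecting $x_0$ through the center of the cube and conjugating gives its twin $\tilde x_0$, with transform
\begin{equation*}
\tilde f(\theta)=e^{i(N-1)(\theta_1+\cdots+\theta_d)}\,\overline{f(\theta)} .
\end{equation*}
The set of trivial ambiguities is $\Sol=\{af,\ a\tilde f:\ a\in\CC,\ |a|=1\}$.
\item In the \emph{centrosymmetric model}, $d\geq2$, $N\geq1$, and $x$ is a real array on $\{-N,\ldots,N\}^d$ with $x[-k]=x[k]$. The transform is real, all vectors are taken to be real, and $\Sol=\{f,-f\}$.
\end{itemize}
In each model, $V$ denotes the space of all transforms and $n$ its dimension. ``Almost every'' refers to Lebesgue measure on the signals of the model.

The matrix $A$ samples $\hat x$ on the uniform grid of $m=M^d$ points in $\TT^d$, where $M>2N$. For vectors on the grid we set
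\begin{equation*}
(y,y')=\frac1m\sum_\theta\overline{y[\theta]}\,y'[\theta],\qquad \langle y,y'\rangle=\re(y,y'),\qquad \|y\|^2=(y,y).
\end{equation*}
Signals carry the usual Euclidean inner product. Then $A$ is an isometry, and we identify its column space with $V$. Products and quotients of vectors are taken entry-wise.

Our results require $M$ to be large. This increases the computational cost but requires no additional measurements. Indeed, $|f|^2$ is a trigonometric polynomial, determined by data that are twice over-sampled in each dimension. Zero-padding the autocorrelation of $x_0$ then gives $b$ on any finer grid.

We also require $f$ to have a zero on $\TT^d$, which is typical. Suppose that the free entries of $x_0$ are i.i.d.\ standard normal, real or complex according to the model. In the centrosymmetric model, the absence of zeros forces $x_0[0]$ to be the largest entry in absolute value, which has probability $1/n$. In the complex model, let $N$ be even and restrict $(\theta_2,\ldots,\theta_d)$ to the $N$-point grid. This gives $N^{d-1}$ i.i.d.\ polynomials in $e^{i\theta_1}$, which share the same winding number if $f$ has no zero. The winding numbers $j$ and $N-1-j$ are distinct and equally likely, so this has probability at most $2^{1-N^{d-1}}$.

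\section{Douglas-Rachford type algorithms}\label{sec:alg}

Let $P_A$ be the orthogonal projection onto $V$, and let $P_A^c=I-P_A$. The projection onto $\B$ is $P_\B(y)=b\,y/|y|$, where the phase of a zero entry may be chosen arbitrarily. For $\beta,\gamma>0$ we study the iterations
\begin{equation}\label{eq:iter}
z_t=P_\B(y_t),\qquad y_{t+1}=y_t-\gamma P_A(y_t-z_t)-\beta P_A^cz_t .
\end{equation}
In terms of $u_t=P_Ay_t$ and $v_t=P_A^cy_t$, they read
\begin{equation}\label{eq:uv}
u_{t+1}=(1-\gamma)u_t+\gamma P_Az_t,\qquad v_{t+1}=v_t-\beta P_A^cz_t .
\end{equation}
At any fixed point $P_\B(y)=P_Ay$, so this vector is a solution. The family contains the standard algorithms:
\begin{itemize}
\item $\gamma=\beta$ is RRR, $\gamma=1$ is HIO, and $\gamma=\beta=1$ is Douglas-Rachford.
\item In general, \eqref{eq:iter} is the difference map~\cite{Elser03}
\begin{equation*}
y\mapsto y+\beta\Big[P_A\big((1+\gamma_\B)P_\B(y)-\gamma_\B y\big)-P_\B\big((1+\gamma_A)P_Ay-\gamma_Ay\big)\Big]
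\end{equation*}
with $\gamma_A=-1$ and $\gamma_\B=\gamma/\beta$.
\end{itemize}
For real data, the objective $\fR$ of~\cite{LB} has gradient $P_A(y-P_\B(y))+P_A^cP_\B(y)$. Thus~\eqref{eq:iter} is gradient descent on $\fR$, with step size $\gamma$ on $V$ and step size $\beta$ on $V^\perp$.

We compare~\eqref{eq:iter} with gradient descent on the amplitude loss $\frac12\||h|-b\|^2$ over $h\in V$:
\begin{equation}\label{eq:gd}
h_{t+1}=(1-\alpha)h_t+\alpha P_AP_\B(h_t),\qquad 0<\alpha\leq1 .
\end{equation}
The case $\alpha=1$ is alternating projections, also known as the Gerchberg-Saxton algorithm.

\section{An exact convex relaxation}\label{sec:hull}

Call a zero of $f$ \emph{regular} if the derivative of $f$ at that point maps $\RR^d$ onto $\CC$ (onto $\RR$ in the centrosymmetric model). Our results use only the following property of the signal.

\begin{defn}
A signal $x_0$ is \emph{rigid} if $f$ has a regular zero, and every $h\in V$ that vanishes at all the regular zeros of $f$ is a linear combination of $f$ and $\tilde f$ (a multiple of $f$ in the centrosymmetric model).
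\end{defn}

\begin{prop}\label{prop:rigid}
In both models, almost every signal whose Fourier transform has a zero on $\TT^d$ is rigid.
\end{prop}

The proof rests on the irreducibility of generic varieties, as does the classical uniqueness theorem of Hayes~\cite{Hayes}. The centrosymmetric case is a version of the known fact that a real band-limited function of several variables is typically determined by its zero crossings~\cite{CO}. Zeros of the Fourier transform have also been used for direct reconstruction~\cite{LFB} and to overcome stagnation~\cite{WY}. Here we use them to identify the convex relaxation and its tangent cone.

\begin{thm}\label{thm:hull}
Let $x_0$ be rigid. In the complex model,
\begin{align}
\{h\in V:\ |h|\leq|f|\text{ on }\TT^d\}&=\{af+a'\tilde f:\ |a|+|a'|\leq1\},\label{eq:hull}\\
\{h\in V:\ \re(\bar fh)\leq0\text{ on }\TT^d\}&=\{af+a'\tilde f:\ \re a+|a'|\leq0\}.\label{eq:cone}
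\end{align}
In the centrosymmetric model, these sets are $\{af:\ |a|\leq1\}$ and $\{af:\ a\leq0\}$. In both models, $\Sol$ is the set of all $h\in V$ with $|h|=|f|$, and the first set is the convex hull of $\Sol$.
\end{thm}

PhaseMax~\cite{BR,GSt} maximizes the correlation with an anchor vector over the relaxation, and its guarantees require an anchor correlated with the signal. Theorem~\ref{thm:hull} shows that, for a rigid signal and with all frequencies constrained, almost every anchor returns a solution.

\section{Analysis}\label{sec:analysis}

We now state the convergence results. The proofs are collected in Section~\ref{sec:proofs}.

\paragraph{Complex signals.}
For an initial guess $\xin$, let
\begin{equation*}
\Gamma(\xin)=\frac{\big|\,|(x_0,\xin)|-|(\tilde x_0,\xin)|\,\big|}{\|x_0\|^2}.
\end{equation*}
A regular zero makes $\tilde f/f$ non-constant. Hence a rigid signal is not proportional to its twin, and $\Gamma(\xin)>0$ for almost every $\xin$.

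\begin{thm}\label{thm:complex}
In the complex model, let $x_0$ be rigid and let $0<\beta<\min\{1,\Gamma(\xin)/2\}$. For every sufficiently large $M$ such that $b$ has no zero entry, there exists $\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$, then the iterations~\eqref{eq:iter} started at $y_0=A\xin$ satisfy
\begin{equation*}
\sum_{t\geq0}\dist(P_\B(y_t),\Sol)^2<\infty\qquad\text{and}\qquad\dist(P_Ay_t,\Sol)\to0 .
\end{equation*}
\end{thm}

For almost every signal, $b$ has no zero entry on any of the grids. The initial guess may be arbitrarily far from the solutions, and arbitrarily close to orthogonal to them. Since $\Gamma$ is homogeneous, any $\beta\in(0,1)$ is allowed once the guess is scaled up.

For $\gamma=0$, the update of $v_t$ in~\eqref{eq:uv} is the subgradient method for the dual of PhaseMax with anchor $u_0$. For small $\gamma$ the anchor moves slowly toward the current estimate, in the spirit of the repeated linear programs of~\cite{DTL}. The proof tracks a dual certificate along this motion.

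\paragraph{RRR and HIO for centrosymmetric signals.}
For real data, $\gamma$ need not be small. We initialize at
\begin{equation}\label{eq:init}
y_0=A\xin+\beta\,b\,U,
\end{equation}
where the entries of $U$ are i.i.d.\ uniform on $[-1,1]$. The iterations themselves are deterministic.

\begin{thm}\label{thm:real}
In the centrosymmetric model, let $x_0$ be rigid and suppose that $r=\|\xin-x_0\|/\|x_0\|<1$. There exists $\beta_0<1$, depending only on $x_0$ and $r$, with the following property. Fix $\beta\in(\beta_0,1)$ and $\gamma\in(0,1]$, and run~\eqref{eq:iter} from~\eqref{eq:init}. Then, with probability tending to one as $M\to\infty$:
\begin{enumerate}
\item $P_\B(y_t)=Ax_0$ for all sufficiently large $t$;
\item $\displaystyle\sum_{t\geq0}\|P_\B(y_t)-Ax_0\|^2\leq\frac{C_r\|x_0\|^2}{\gamma(1-\beta)}$, where $C_r$ depends only on $r$.
\end{enumerate}
\end{thm}

The theorem also applies to $-x_0$. The two balls of admissible guesses are tangent at the origin, so every guess not orthogonal to $x_0$ is admissible once it is scaled down. For comparison, the radius of convergence in~\cite{LB} is the smallest absolute entry of a fixed point. The bound in the second item does not depend on the grid.

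The proof uses the fact that a sign error changes an entry of the iterate by exactly $2\beta b[\theta]$, apart from a contribution that lies in $V$. The remainders of the entries modulo $2\beta b$ therefore stay evenly spread, which prevents the iterates from gathering at the discontinuities of $P_\B$. The same reduction to a rotation of the circle is classical in sigma-delta modulation~\cite{Gray}.

\paragraph{Random initialization.}
Say that a run \emph{succeeds} if $\dist(P_\B(y_t),\Sol)\to0$.

\begin{cor}\label{cor:random}
Let $\xi$ be a random signal with a density, independent of $U$. The following holds for almost every $x_0$ whose Fourier transform has a zero.
\begin{enumerate}
\item In the complex model, the difference map~\eqref{eq:iter} started at $A\xi$ satisfies
\begin{equation*}
\liminf_{\beta\downarrow0}\ \liminf_{M\to\infty}\ \liminf_{\gamma\downarrow0}\ \Pr(\text{success})=1 .
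\end{equation*}
\item In the centrosymmetric model, RRR and HIO started at~\eqref{eq:init} with $\xin=\sigma\xi$ satisfy
\begin{equation*}
\liminf_{\sigma\downarrow0}\ \liminf_{\beta\uparrow1}\ \liminf_{M\to\infty}\ \Pr(\text{success})=1 .
\end{equation*}
\end{enumerate}
\end{cor}

\paragraph{Comparison with gradient descent.}
Refining the grid does not remove the traps of the amplitude loss.

\begin{prop}\label{prop:traps}
In each model there are a non-empty open set of signals whose transforms have zeros, and a non-empty open set of initial points $h_0\in V$, with the following property. For all such signals and initial points, all sufficiently large $M$, and all $\alpha\in(0,1]$, the iterates~\eqref{eq:gd} stay at a distance bounded away from zero from $\Sol$. In the centrosymmetric model, the set of initial points is a cone.
\end{prop}

On these signals, \eqref{eq:gd} started from a fixed Gaussian distribution fails with a probability bounded below uniformly in the step size and in large $M$. Almost all of the same signals are covered by Corollary~\ref{cor:random}.

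\section{Discussion}

We have shown that Douglas-Rachford type algorithms can solve Fourier phase retrieval problems from a random start, including problems on which gradient descent is trapped. In the regimes considered, the explanation is that the convex relaxation is exact and the component of the iterate in $V^\perp$ enforces it. Gradient descent on the amplitude loss has no such component.

The results are qualitative. We have not bounded the grid size or the parameter thresholds in terms of $N$, so we make no claim of polynomial running time. For RRR, the key quantity is the constant $\kappa$ in~\eqref{eq:dichotomy}, and it would be valuable to estimate it for random signals. No uniform bound should be expected, since Fourier phase retrieval can be very ill-conditioned~\cite{BEGM}.

Several cases remain open. For complex signals we need $\gamma$ to be small, which excludes RRR and HIO. For centrosymmetric signals the Douglas-Rachford value $\beta=1$ is excluded. Complex signals in two dimensions are not covered, because their transforms typically have only isolated zeros. We also do not treat noisy data, or supports larger than that of the signal.

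\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rigid}}

Both spaces $V$ contain the constants. By Sard's theorem, all the zeros of $f-a$ are regular for almost every constant $a$. By Fubini's theorem, all the zeros of almost every $f$ are regular.

Let $k=2$ in the complex model and $k=1$ in the centrosymmetric model, so that $d\geq k+1$. Let $W$ be the complex span of $V$, viewed as a space of Laurent polynomials in $w_j=e^{i\theta_j}$. It contains $1$, and for each $j$ it contains $w_j$ or $w_j+w_j^{-1}$. A basis of $W$ therefore defines a morphism $\Phi:(\CC^*)^d\to\PP^{n-1}$ with finite fibers. The closure $X$ of its image is irreducible, has dimension $d$, and spans $\PP^{n-1}$. The elements of $W$ are the linear forms on $\PP^{n-1}$.

We use the following form of Bertini's theorem~\cite[Proposition~18.10]{Harris}. If an irreducible complex projective variety of dimension at least two spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane. Apply this $k$ times. For $(g_1,\ldots,g_k)$ outside a proper algebraic subset of $W^k$, the variety
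\begin{equation*}
Y=X\cap\{g_1=\cdots=g_k=0\}
\end{equation*}
is then irreducible, has dimension $d-k$, and spans the linear space $\{g_1=\cdots=g_k=0\}$. Take $g_1=f$ if $k=1$, and $(g_1,g_2)=(f,\tilde f)$ if $k=2$. As $x_0$ varies, these tuples fill a real subspace whose complexification is $W^k$. A non-zero polynomial on $W^k$ vanishes only on a null subset of this subspace. Hence $Y$ has the stated properties for almost every $x_0$.

Suppose in addition that $f$ has a regular zero $\theta^*$, and let $h\in V$ vanish at all the regular zeros. Let $F=f$ if $k=1$ and $F=(\re f,\im f)$ if $k=2$, and extend $F$ holomorphically to $\theta\in\CC^d$. Its complex zeros are the common zeros of $g_1,\ldots,g_k$. By the implicit function theorem, near $\theta^*$ they form the graph $Z$ of a holomorphic map of $d-k$ variables, which is real for real arguments.

The restriction of $h$ to $Z$ is holomorphic and vanishes for real arguments, so it vanishes identically. Since $\Phi$ has finite fibers, the image of $Z$ lies in no variety of dimension less than $d-k$. It is thus Zariski dense in $Y$. The linear form $h$ consequently vanishes on $Y$ and on its span, so it is a linear combination of $g_1,\ldots,g_k$.

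\subsection{Proof of Theorem~\ref{thm:hull}}

Consider the complex model. Near a regular zero $\theta^*$ the map $f$ is open, so $f/|f|$ takes every unimodular value in every neighborhood of $\theta^*$. It follows that every unimodular number is a limit of values of $\tilde f/f$.

If $|h|\leq|f|$, then $h$ vanishes at the zeros of $f$, and rigidity gives $h=af+a'\tilde f$. For such $h$, the supremum of $|h/f|$ is $|a|+|a'|$. This proves~\eqref{eq:hull}. If $|h|=|f|$, then $|a+a'\omega|=1$ for all unimodular $\omega$. Hence $aa'=0$ and $h\in\Sol$.

If $\re(\bar fh)\leq0$, divide by $|f|$ and let $\theta$ tend to a regular zero $\theta^*$. We get $\re(\bar\omega h(\theta^*))\leq0$ for all unimodular $\omega$, so $h(\theta^*)=0$. Again $h=af+a'\tilde f$, and for such $h$ the supremum of $\re(h/f)$ is $\re a+|a'|$. This proves~\eqref{eq:cone}.

In the centrosymmetric model, $f$ takes both signs near each regular zero. Either inequality forces $h$ to vanish there, so $h=af$ and the claims follow.

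\subsection{Proof of Theorem~\ref{thm:complex}}

By scaling, assume that $\|f\|=1$. Fix $\mu$ and $\mu'$ with $\beta<\mu'<\mu<\min\{1,\Gamma(\xin)/2\}$. Replacing $f$ by another element of $\Sol$, which preserves $b$ and rigidity, we may assume that $(f,u_0)$ is real and
\begin{equation}\label{eq:anchor}
(f,u_0)>|(\tilde f,u_0)|+2\mu .
\end{equation}
Define the real vector spaces
\begin{equation*}
H=\{h\in V:\ (f,h)\in\RR\},\qquad \Rad=\{\rho f:\ \rho\in\RR^m\},\qquad\Rad_0=\Rad\cap V^\perp .
\end{equation*}
Orthogonality refers to $\langle\cdot,\cdot\rangle$. Note that $P_A\Rad\subset H$.

\paragraph{Step 1: a dual certificate.}
We claim that for all large $M$ there is $\rho\in\RR^m$ with
\begin{equation}\label{eq:cert}
u_0=P_A(\rho f),\qquad\rho\geq\mu .
\end{equation}
Let $w=u_0-\mu f\in H$. By~\eqref{eq:anchor}, $(f,w)>|(\tilde f,w)|$. The claim says that $w$ lies in the finitely generated cone $\{P_A(\rho f):\rho\geq0\}$. If it does not, there is a unit vector $h_M\in H$ with $\langle h_M,w\rangle>0$ and $\re(\bar fh_M)\leq0$ on the grid.

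Suppose this happens for infinitely many $M$. A limit point $h\in H$ of the $h_M$ is a unit vector with $\langle h,w\rangle\geq0$ and $\re(\bar fh)\leq0$ on $\TT^d$. By~\eqref{eq:cone}, $h=af+a'\tilde f$ with $\re a\leq-|a'|$. Moreover $\re a<0$, since $H$ contains no non-zero real multiple of $if$. Therefore
\begin{equation*}
\langle h,w\rangle\leq(\re a)\big((f,w)-|(\tilde f,w)|\big)<0,
\end{equation*}
a contradiction. From now on we fix $M$ and $\rho$ such that~\eqref{eq:cert} holds and $b>0$. The letter $C$ denotes constants that do not depend on $t$ or $\gamma$.

\paragraph{Step 2: linear algebra.}
If $h\in V$ is orthogonal to $\Rad$, then $\re(\bar fh)$ vanishes on the grid. This trigonometric polynomial has degree less than $N$ in each variable and $M>2N$, so it vanishes on $\TT^d$. Applying~\eqref{eq:cone} to $\pm h$ gives $h\in i\RR f$. Hence $P_A\Rad=H$, and there is a real-linear map $\Lambda:H\to\Rad$ such that
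\begin{equation*}
P_A\Lambda h=h\quad\text{and}\quad\Lambda h\perp\Rad_0\qquad\text{for all }h\in H .
\end{equation*}
Choose $\epsilon_0>0$ such that $\|h\|\leq\epsilon_0$ implies $|\Lambda h|\leq(\mu-\mu')b$ entry-wise. On $V^\perp$, the seminorms $\dist(\cdot,\Rad_0)$ and $\dist(\cdot,\Rad)$ have the same kernel. Thus
\begin{equation}\label{eq:seminorm}
\dist(g,\Rad_0)\leq C\dist(g,\Rad),\qquad g\in V^\perp .
\end{equation}

\paragraph{Step 3: a moving reference point.}
About $z_t$ we use only that $|z_t|=b$ and $y_t=(|y_t|/b)z_t$. These relations, the update~\eqref{eq:uv}, and the distances to $\Sol$ are invariant under a global change of phase. We may therefore multiply the iterate by a unimodular constant after each step, so that $(f,u_t)\geq0$ for all $t$. Define
\begin{align*}
\delta_t&=z_t-f,&\rho_t&=1+(1-\gamma)^t(\rho-1),&e_t&=u_t-P_A(\rho_tf),\\
y_t^*&=\rho_tf+\Lambda e_t,&g_t&=y_t-y_t^* .
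\end{align*}
Here $\rho_t\geq\mu$, $e_t\in H$, $e_0=0$, $y_t^*\in\Rad$, and $g_t\in V^\perp$. Set
\begin{equation*}
a_t=\|(\rho_{t+1}-\rho_t)f\|,\qquad a=\sum_{t\geq0}a_t=\|(\rho-1)f\|,\qquad G=\|g_0\|+2a .
\end{equation*}
The numbers $a$ and $G$ do not depend on $\gamma$. We prove by induction that, for small $\gamma$ and all $t$,
\begin{equation}\label{eq:bootstrap}
\|e_t\|\leq\epsilon_0,\qquad\|g_t\|\leq G .
\end{equation}

\paragraph{Step 4: one iteration.}
Assume~\eqref{eq:bootstrap} at time $t$. Then $\|y_t\|\leq C$, and $y_t^*=\rho^*f$ with $\rho^*\geq\mu'$. In particular, $(f,u_t)=(f,y_t^*)\geq\mu'$. Entry-wise, $\re(\bar f\delta_t)=-\frac12|\delta_t|^2$ and $\re(\bar y_t\delta_t)\geq0$. Therefore
\begin{equation}\label{eq:monotone}
\langle g_t,\delta_t\rangle\geq-\langle y_t^*,\delta_t\rangle\geq\frac{\mu'}2\|\delta_t\|^2 .
\end{equation}
The vector $y_t-(|y_t|/b)\delta_t=(|y_t|/b)f$ lies in $\Rad$, as does $y_t^*$. So~\eqref{eq:seminorm} gives
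\begin{equation}\label{eq:tangential}
\dist(g_t,\Rad_0)\leq C\|\delta_t\| .
\end{equation}

Before the change of phase, the new component in $V$ is
\begin{equation*}
u^+=(1-\gamma)u_t+\gamma f+\gamma P_A\delta_t=P_A(\rho_{t+1}f)+(1-\gamma)e_t+\gamma P_A\delta_t .
\end{equation*}
The number $(f,u^+)$ has real part at least $\mu'-2\gamma$, and its imaginary part is at most $\gamma\|\delta_t\|$ in absolute value. For $\gamma\leq\mu'/4$, its argument $\phi$ thus satisfies $|\phi|\leq C\gamma\|\delta_t\|$. Since $u_{t+1}=e^{-i\phi}u^+$,
\begin{equation}\label{eq:e}
\|e_{t+1}-(1-\gamma)e_t\|\leq C\gamma\|\delta_t\| .
\end{equation}
In particular, $\|y^*_{t+1}\|\leq C$. The component in $V^\perp$ satisfies
\begin{equation*}
e^{i\phi}g_{t+1}=g_t-\beta P_A^c\delta_t-P_A^c\big(e^{i\phi}y^*_{t+1}-y_t^*\big).
\end{equation*}
Write $e^{i\phi}y^*_{t+1}-y_t^*=(\rho_{t+1}-\rho_t)f+q$, where
\begin{equation*}
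q=\Lambda(e_{t+1}-e_t)+i(\sin\phi)\,y^*_{t+1}+(\cos\phi-1)\,y^*_{t+1}.
\end{equation*}
Each of the three terms has norm at most $C\gamma(\|\delta_t\|+\|e_t\|)$. The first two are orthogonal to $\Rad_0$, and the third has norm at most $C\gamma\|\delta_t\|^2$. By~\eqref{eq:tangential},
\begin{equation*}
|\langle g_t,q\rangle|\leq C\gamma\big(\|\delta_t\|^2+\|e_t\|^2\big).
\end{equation*}
Let $g'=g_t-\beta P_A^c\delta_t-P_A^cq$ and $c=\beta(\mu'-\beta)/2>0$. Expanding the square and using~\eqref{eq:monotone},
\begin{equation*}
\|g'\|^2\leq\|g_t\|^2-2c\|\delta_t\|^2+C\gamma\big(\|\delta_t\|^2+\|e_t\|^2\big).
\end{equation*}
Finally, $\|g_{t+1}\|\leq\|g'\|+a_t$, which implies $\|g_{t+1}\|^2\leq\|g'\|^2+2a_t\|g_{t+1}\|$. Hence
\begin{equation}\label{eq:g}
\|g_{t+1}\|^2\leq\|g_t\|^2-2c\|\delta_t\|^2+C\gamma\big(\|\delta_t\|^2+\|e_t\|^2\big)+2a_t\|g_{t+1}\| .
\end{equation}

\paragraph{Step 5: the induction.}
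Assume~\eqref{eq:bootstrap} at all times up to $t$. By~\eqref{eq:e} and convexity, $\|e_{j+1}\|^2\leq(1-\gamma)\|e_j\|^2+C\gamma\|\delta_j\|^2$ for $j\leq t$. Summing gives
\begin{equation}\label{eq:esum}
\|e_{t+1}\|^2+\gamma\sum_{j\leq t}\|e_j\|^2\leq C\gamma\sum_{j\leq t}\|\delta_j\|^2 .
\end{equation}
Now sum~\eqref{eq:g} and use~\eqref{eq:esum}. If $\gamma$ is small enough, independently of $t$, then
\begin{equation*}
\|g_{t+1}\|^2+c\sum_{j\leq t}\|\delta_j\|^2\leq\|g_0\|^2+2a\max\{G,\|g_{t+1}\|\}\leq G\max\{G,\|g_{t+1}\|\}.
\end{equation*}
This forces $\|g_{t+1}\|\leq G$ and $\sum_{j\leq t}\|\delta_j\|^2\leq G^2/c$. By~\eqref{eq:esum}, $\|e_{t+1}\|^2\leq C\gamma G^2/c$, which is at most $\epsilon_0^2$ for small $\gamma$. This completes the induction.

We conclude that $\sum_t\|\delta_t\|^2<\infty$, which is the first claim. By~\eqref{eq:esum} we also have $e_t\to0$. Since $\rho_t\to1$, it follows that $u_t\to f$, which gives the second claim.

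\subsection{Proof of Theorem~\ref{thm:real}}

By scaling, assume that $\|f\|=1$. Let $s$ be the sign of $f$, with $s=1$ at its zeros, and write $b=|f|$ on all of $\TT^d$. The subscript $+$ denotes the positive part. Fix $\lambda\in(0,1)$, depending only on $r$, such that $r<\lambda^3$.

\paragraph{Step 1: the choice of $\beta_0$.}
For $g\in V$, let $D(g)$ be the $L^2$ norm of $(sg)_+$ for the uniform probability measure on $\TT^d$, and let $D_M(g)$ be its norm on the grid. By Theorem~\ref{thm:hull}, $D(g)=0$ only if $g$ is a non-positive multiple of $f$. So $D$ has a positive minimum on the compact set of unit vectors with $-\langle f,g\rangle\leq\lambda$. The functions $D_M$ are $1$-Lipschitz and converge to $D$ pointwise, hence uniformly on the unit sphere. Thus there is $\kappa>0$ such that, for all large $M$, every $g\in V$ satisfies
\begin{equation}\label{eq:dichotomy}
-\langle f,g\rangle\geq\lambda\|g\|\qquad\text{or}\qquad\min\{D(g),D_M(g)\}\geq\kappa\|g\| .
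\end{equation}
We define $\beta_0$ by
\begin{equation}\label{eq:beta0}
1-\beta_0=\min\left\{\frac{\kappa^2}4,\ \frac{\lambda^4(1-\lambda)^2}8\right\}.
\end{equation}
Fix $\beta\in(\beta_0,1)$ and $\gamma\in(0,1]$, and set $\eta=1-\beta$ and $c=\eta(1-\lambda)/2$. Note that $\beta>1/2$.

\paragraph{Step 2: a Lyapunov function.}
Let $\delta_t=z_t-f$, $g_t=P_A\delta_t$, $e_t=u_t-f$, and
\begin{equation*}
E_t=\frac1\gamma\|e_t\|^2+\frac1\beta\|v_t\|^2 .
\end{equation*}
Each entry of $\delta_t$ equals $0$ or $-2f[\theta]$. Hence $\langle f,\delta_t\rangle=-\frac12\|\delta_t\|^2$ and $\|g_t\|\leq2$. Also $y_t\delta_t=|y_t||\delta_t|$ entry-wise. By~\eqref{eq:uv}, $e_{t+1}=e_t+\gamma(g_t-e_t)$ and $v_{t+1}=v_t-\beta P_A^c\delta_t$. Since $\gamma\leq1$,
\begin{equation*}
E_{t+1}-E_t\leq\|g_t\|^2-\|e_t\|^2-2\langle v_t,\delta_t\rangle+\beta\big(\|\delta_t\|^2-\|g_t\|^2\big).
\end{equation*}
Substituting $v_t=y_t-f-e_t$ gives
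\begin{equation}\label{eq:energy}
E_{t+1}-E_t\leq-\|g_t-e_t\|^2+(1+\eta)\|g_t\|^2-\eta\|\delta_t\|^2-2\langle y_t,\delta_t\rangle .
\end{equation}

\paragraph{Step 3: iterations with few sign errors.}
Choose $K$ such that $\max|g|\leq K\|g\|$ for all $g\in V$. Since $\|g_t\|^2=\langle g_t,\delta_t\rangle$, the norm $\|g_t\|$ is at most $K$ times the grid average of $|\delta_t|$. For $\epsilon>0$, let $p_M(\epsilon)$ be the fraction of grid points with $b\leq\epsilon$. Splitting the average according to whether $b\leq\epsilon$ gives
\begin{equation*}
\|g_t\|\leq K\left(\sqrt{p_M(\epsilon)}+\frac{\|\delta_t\|}{2\epsilon}\right)\|\delta_t\| .
\end{equation*}
The zero set of $f$ is null, so $\limsup_Mp_M(\epsilon)\to0$ as $\epsilon\to0$. Hence there is $\epsilon_1>0$ such that, for all large $M$, the bound $\|\delta_t\|\leq\epsilon_1$ implies $2\|g_t\|^2\leq\eta\lambda\|\delta_t\|^2$. By~\eqref{eq:energy} and $\langle y_t,\delta_t\rangle\geq0$,
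\begin{equation}\label{eq:few}
E_{t+1}-E_t\leq-2c\|\delta_t\|^2\qquad\text{whenever }\|\delta_t\|\leq\epsilon_1 .
\end{equation}

\paragraph{Step 4: the iterates modulo $2\beta b$.}
Let $\zeta=\beta bU$ and $\Sigma_t=\sum_{j<t}\delta_j$. Then $v_t=P_A^c(\zeta-\beta\Sigma_t)$, and each entry of $\Sigma_t$ is an integer multiple of $2b[\theta]$. Setting $w_t=P_A(\beta\Sigma_t-\zeta)\in V$, we have, entry-wise,
\begin{equation}\label{eq:mod}
v_t\equiv\zeta+w_t,\qquad y_t\equiv\zeta+w_t+u_t\pmod{2\beta b}.
\end{equation}
Our goal is to prove that for all $t$,
\begin{equation}\label{eq:hyp}
E_t+c\sum_{j<t}\|\delta_j\|^2\leq E_0 .
\end{equation}

Suppose that $E_0\leq2/\gamma$, that $\|P_A\zeta\|\leq1$, and that~\eqref{eq:hyp} holds at time $t$. We claim that
\begin{equation}\label{eq:R}
\|w_t\|+\|u_t\|\leq R,
\end{equation}
where $R$ depends only on $\beta,\gamma,\kappa$, and $\lambda$. The vectors $u_t$, $v_t$, and $v_0$ are bounded by~\eqref{eq:hyp}, so it remains to bound $P_A\Sigma_t$. We have
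\begin{equation*}
-\langle f,P_A\Sigma_t\rangle=\frac12\sum_{j<t}\|\delta_j\|^2\leq\frac1{c\gamma}.
\end{equation*}
Since $s\Sigma_t\leq0$, we also have $D_M(P_A\Sigma_t)\leq\|P_A^c\Sigma_t\|=\|v_t-v_0\|/\beta$. Either alternative in~\eqref{eq:dichotomy} now bounds $\|P_A\Sigma_t\|$, which proves the claim.

\paragraph{Step 5: equidistribution.}
Fix $\tau>0$ with $2\tau\leq\min\{c\epsilon_1^2,\ \lambda^6-r^2\}$. Write $[a]_p\in[0,p)$ for the remainder of $a$ modulo $p$. For parameters $w,g\in V$ with $\|w\|\leq R$ and $\|g\|\leq2$, define two functions of $(\theta,U)\in\TT^d\times[-1,1]$:
\begin{align*}
F_1&=\frac1\beta\dist\big(\beta bU+w,\ 2\beta b\,\ZZ\big)^2,\\
F_2&=2b\Big(\beta(-sg)_+-\big[-s(\beta bU+w)\big]_{2\beta b}\Big)_+ .
\end{align*}
Both are set to zero where $b=0$. Let $\nu$ be the uniform probability measure on $\TT^d\times[-1,1]$. For fixed $\theta$ with $b(\theta)>0$, the remainder of $\pm(\beta bU+w)$ modulo $2\beta b$ is uniformly distributed. Integrating first over $U$ gives
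\begin{equation}\label{eq:integrals}
\int F_1\,d\nu=\frac\beta3,\qquad\int F_2\,d\nu\leq\frac\beta2\int(-sg)_+^2\,d\nu=\frac\beta2\big(\|g\|^2-D(g)^2\big).
\end{equation}

Let $\nu_M$ be the empirical measure of the $m$ points $(\theta,U[\theta])$. We claim that, with probability tending to one,
\begin{equation}\label{eq:ulln}
\left|\int F_l\,d\nu_M-\int F_l\,d\nu\right|\leq\tau\qquad\text{for $l=1,2$ and all parameters $w,g$.}
\end{equation}
Riemann sums and Chebyshev's inequality show that $\nu_M\to\nu$ weakly, in probability. It therefore suffices to prove~\eqref{eq:ulln} for all probability measures in some weak neighborhood of $\nu$.

If there were no such neighborhood, the inequality would fail along a sequence of measures tending weakly to $\nu$ and a sequence of parameters tending to some $(w,g)$. The functions $F_l$ are uniformly bounded. They are jointly continuous in the variables and the parameters at every point $(\theta,U,w,g)$ with $b>0$ and $\beta bU+w\notin2\beta b\,\ZZ$, and this holds for $\nu$-almost every $(\theta,U)$. By the extended continuous mapping theorem~\cite[Theorem~18.11]{vdV}, both integrals in~\eqref{eq:ulln} have the same limit along the sequence. This contradiction proves the claim.

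In addition, $\mathbb{E}\|P_A\zeta\|^2\leq K^2n/m\to0$, and $\|\zeta\|^2\to\beta^2/3$ in probability. So, with probability tending to one,
\begin{equation}\label{eq:E0}
\|P_A\zeta\|\leq1,\qquad E_0\leq\frac{r^2}\gamma+\frac\beta3+\tau\leq\frac2\gamma .
\end{equation}
We assume~\eqref{eq:ulln} and~\eqref{eq:E0} from now on. The rest of the argument is deterministic.

\paragraph{Step 6: the induction.}
Assume~\eqref{eq:hyp} at time $t$, so that~\eqref{eq:R} holds. By~\eqref{eq:mod}, $v_t^2/\beta\geq F_1$ at each grid point, with parameter $w=w_t$. Hence $\|v_t\|^2/\beta\geq\beta/3-\tau$. Together with $E_t\leq E_0$ and~\eqref{eq:E0}, this gives
\begin{equation}\label{eq:ball}
\|e_t\|^2\leq r^2+2\tau\leq\lambda^6 .
\end{equation}

At a grid point where $\delta_t\neq0$, we have $\delta_t=-2sb$ and $-sy_t\geq0$. There,
\begin{equation*}
(\beta g_t-y_t)\delta_t=2b\big(\beta(-sg_t)-(-sy_t)\big)\leq F_2,
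\end{equation*}
with parameters $w=w_t+u_t$ and $g=g_t$, because a non-negative number is at least its remainder. Where $\delta_t=0$, the bound $(\beta g_t-y_t)\delta_t\leq F_2$ is trivial. Average over the grid and use $\langle g_t,\delta_t\rangle=\|g_t\|^2$, \eqref{eq:integrals}, and~\eqref{eq:ulln}. The result is
\begin{equation*}
2\langle y_t,\delta_t\rangle\geq\beta\|g_t\|^2+\beta D(g_t)^2-2\tau .
\end{equation*}
Substituting into~\eqref{eq:energy},
\begin{equation}\label{eq:main}
E_{t+1}-E_t\leq\Big(2\eta\|g_t\|^2-\|g_t-e_t\|^2-\beta D(g_t)^2\Big)-\eta\|\delta_t\|^2+2\tau .
\end{equation}
The expression in parentheses is at most $\eta\lambda\|\delta_t\|^2$, as we check in three cases:
\begin{itemize}
\item If $\|g_t\|>\lambda^2$, then~\eqref{eq:ball} and~\eqref{eq:beta0} give $\|g_t-e_t\|^2\geq\lambda^4(1-\lambda)^2\geq8\eta\geq2\eta\|g_t\|^2$.
\item If $D(g_t)\geq\kappa\|g_t\|$, then~\eqref{eq:beta0} gives $\beta D(g_t)^2\geq2\eta\|g_t\|^2$.
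\item Otherwise, $\|g_t\|\leq\lambda^2$, and~\eqref{eq:dichotomy} gives $\lambda\|g_t\|\leq-\langle f,g_t\rangle=\frac12\|\delta_t\|^2$. Hence $2\eta\|g_t\|^2\leq\eta\lambda\|\delta_t\|^2$.
\end{itemize}
Thus~\eqref{eq:main} yields $E_{t+1}-E_t\leq-2c\|\delta_t\|^2+2\tau$. If $\|\delta_t\|>\epsilon_1$, the right side is at most $-c\|\delta_t\|^2$. If $\|\delta_t\|\leq\epsilon_1$, we use~\eqref{eq:few} instead. In both cases~\eqref{eq:hyp} holds at time $t+1$.

It follows that
\begin{equation*}
\sum_{t\geq0}\|\delta_t\|^2\leq\frac{E_0}c\leq\frac4{\gamma(1-\beta)(1-\lambda)},
\end{equation*}
which is the second claim. On a fixed grid, $\delta_t$ takes only finitely many values. Hence $\delta_t=0$ for all large $t$, which is the first claim.

\subsection{Proof of Corollary~\ref{cor:random}}

By Proposition~\ref{prop:rigid}, we may assume that $x_0$ is rigid. We may also assume that $f$ does not vanish at any of the countably many grid points.

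In the complex model, $\Gamma(\xi)>0$ almost surely. By Theorem~\ref{thm:complex}, the iterated lower limit of the indicator of success is then equal to one. The claim follows by applying Fatou's lemma three times.

In the centrosymmetric model, $\langle\xi,x_0\rangle\neq0$ almost surely. Whenever $\sigma\|\xi\|^2<2|\langle\xi,x_0\rangle|$, the guess $\sigma\xi$ is at distance less than $\|x_0\|$ from $x_0$ or from $-x_0$. By Theorem~\ref{thm:real}, the iterated lower limit of $\Pr(\text{success}\mid\xi)$ equals one. Fatou's lemma again completes the proof.

\subsection{Proof of Proposition~\ref{prop:traps}}

In the centrosymmetric model, let $f^\circ=\cos(N\theta_1)$. The frequencies of $|f^\circ|$ are multiples of $2N$, so $P_A|f^\circ|$ tends to the constant $2/\pi$ as $M\to\infty$. For all $f$ near $f^\circ$ and all large $M$, the polynomial $P_Ab$ is therefore positive on $\TT^d$, while $f$ takes both signs. If $h_t$ is positive on $\TT^d$, then $P_\B(h_t)=b$, and $h_{t+1}=(1-\alpha)h_t+\alpha P_Ab$ is positive too. Thus the open cone of positive polynomials is invariant under~\eqref{eq:gd}, and it lies at a positive distance from $\pm f$.

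In the complex model, let $p(\phi)=2+e^{i(N-1)\phi}$ and $\tilde p(\phi)=1+2e^{i(N-1)\phi}$, and set
\begin{equation*}
f^\circ=p(\theta_1)\,p(\theta_2)\,(1+e^{i\theta_3}),\qquad h^\circ=\tilde p(\theta_1)\,p(\theta_2)\,(1+e^{i\theta_3}).
\end{equation*}
Then $|h^\circ|=|f^\circ|$, and $h^\circ$ is proportional neither to $f^\circ$ nor to its twin. For real $a\neq0$, the function $f^\circ+ia(e^{i\theta_1}-1)$ has a regular zero at the point with $\theta_3=\pi$ and all other coordinates zero. Regular zeros persist under perturbation. So every neighborhood of $f^\circ$ contains a non-empty open set of transforms with zeros.

If $h\in V$ and $|h|=|f^\circ|$, then $h\tilde h=f^\circ\tilde f^\circ$ as polynomials in the variables $e^{i\theta_j}$. By unique factorization, these $h$ form finitely many circles under global phase. Let $O$ be the circle of $h^\circ$, and choose $\varrho>0$ such that the other circles are at distance more than $3\varrho$ from $O$. Let $\ell^\circ(h)$ be the $L^2$ norm of $|h|-|f^\circ|$ on $\TT^d$. By compactness, there is $\epsilon\in(0,\varrho)$ such that $\ell^\circ>2\epsilon$ on the shell $\varrho\leq\dist(h,O)\leq2\varrho$.

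Let $\ell(h)=\||h|-b\|$ be the corresponding quantity for $f$ on the grid. For $f$ near $f^\circ$ and large $M$, we have $|\ell-\ell^\circ|\leq\epsilon/2$ within distance $2\varrho$ of $O$, and $\dist(\Sol,O)>2\varrho$. In particular, $\ell>\epsilon$ on the shell. One step of~\eqref{eq:gd} satisfies
\begin{equation*}
\|h_{t+1}-h_t\|\leq\ell(h_t),\qquad\ell(h_{t+1})\leq\|h_{t+1}-P_\B(h_t)\|\leq\ell(h_t).
\end{equation*}
An iterate with $\dist(h_t,O)<\varrho$ and $\ell(h_t)\leq\epsilon$ can therefore neither enter the shell nor jump over it, so these two conditions persist. Since $\ell$ is $1$-Lipschitz and $\ell(h^\circ)\leq\epsilon/2$, they hold for every $h_0$ within $\epsilon/2$ of $h^\circ$. All subsequent iterates stay at distance at least $\varrho$ from $\Sol$.

\end{document}
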